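# Computational Thresholds for Parsimonious Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor envelope model places the coefficient of a tensor response regression in the span of a few eigenvectors of each factor of a separable error covariance. We determine how strong the signal must be for recovery, with and without a limit on computation, when the image is large and the number of subjects may stay bounded. The immaterial spectra are arbitrary. Each material eigenvalue has an explicit effective multiplicity. Up to logarithmic factors, the statistical threshold is the largest multiplicity, and the computational threshold is the larger of this and a bottleneck value computed from the core tensor. One polynomial-time estimator attains the computational threshold without knowing the spectra. A matching lower bound holds for low-degree tests that may use the residuals without restriction. For images of side $r$ and order $m\ge3$, known efficient methods need a squared signal-to-noise ratio of order $r^{m/2}$ in white noise. Under the envelope model, $\log r$ suffices for every immaterial covariance and most values of the material variances.

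## 1 Introduction

An imaging study records a large array on each of a few subjects and asks how the array changes with a covariate. Li and Zhang (2017) proposed the tensor envelope model for this task. The error covariance is a Kronecker product, and along each mode the coefficient lies in a small reducing subspace of the corresponding factor. In their simulations a $64\times64$ pattern is recovered from 20 subjects at noise levels where least squares shows nothing. Their theory fixes the image size and lets the sample size grow, so it does not say how weak a signal the envelope can recover. Nor does it say how much of the possible gain can be computed. This second question is serious, because an envelope coefficient has low rank, and low-rank tensor estimation is a standard example of a gap between statistical and computational limits.

Three lines of work bear on these questions. The first is envelope methodology (Cook et al., 2010; Cook and Zhang, 2016; Ding and Cook, 2018), whose guarantees mostly concern fixed dimensions. The method closest to ours is that of Zhang et al. (2023), who rank individual sample eigenvectors by their association with the signal and obtain bounds that depend on eigenvalue gaps. The second is tensor principal component analysis (PCA). For a rank-one tensor of side $r$ and order $m$ in white noise, the squared signal-to-noise ratio $\lambda^2$ must be of order $r$, while efficient algorithms appear to need $r^{m/2}$ (Richard and Montanari, 2014; Zhang and Xia, 2018; Kunisky et al., 2019). A separately observed spiked matrix can lower this barrier (Tabanelli et al., 2025). The third describes sample eigenvectors, for isolated spikes (Baik et al., 2005), regular bulk spectra (Ledoit and Péché, 2011; Knowles and Yin, 2017) and weakly perturbed diagonal matrices (von Soosten and Warzel, 2019; Benigni, 2020). A material eigenvalue, however, may lie anywhere in an irregular and ill-conditioned spectrum.

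We show that the residuals confine each material direction $v$ to a run of about $d_v$ consecutive sample eigenvectors, where $d_v$ solves a scalar equation. What remains is a system of smaller tensor PCA problems, coupled through the core. Up to logarithmic factors, the thresholds for $\lambda^2$ are

$$
\max_v d_v\quad\text{(statistical)},\qquad \max_v d_v+\Lambda(d)\quad\text{(computational)}.
$$

Here $\Lambda(d)$ is the cost of the hardest step in the best order of learning the directions. For a one-dimensional envelope in each mode it equals $(d_1\cdots d_m)^{1/2}$.

The article makes three contributions. First, it proves a localization theorem for sample eigenvectors with no condition on gaps, densities or condition numbers. Second, it gives an adaptive estimator, together with lower bounds near every spectrum. The computational lower bound is a theorem about low-degree tests. As for tensor PCA itself, this is evidence about general algorithms and not a proof about them. Third, it shows that hard spectra are exceptional. For cubic images of order $m\ge3$, the typical requirement is $\lambda^2\gtrsim\log r$, whereas estimating each mode from its own Gram matrix, as the one-step envelope method does, requires $\lambda^2\gtrsim r^{(m-1)/2}$ even when the other factors are known.

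Section 2 fixes notation and quotes a covariance estimation result. Section 3 defines the model and the two complexity measures. Section 4 describes the estimator, Section 5 states the main results, and Section 6 works out examples. Section 7 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Preparations

### 2.1 Tensor notations and operations

Tensors have order $m\ge2$ and size $r_1\times\cdots\times r_m$, with $r_k\ge2$. Put $D=\prod_kr_k$ and $r_{\max}=\max_kr_k$. We write $A_{(k)}$ for the mode-$k$ matricization, $\circ$ for the outer product, and $[\![A;P_1,\dots,P_m]\!]$ for $A$ multiplied by $P_k$ along each mode $k$. The norm $\|\cdot\|$ is Euclidean (Frobenius), and $\|\cdot\|_{\rm op}$ is the operator norm. For $\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$, let $\Sigma_{-k}$ omit the $k$th factor, and let

$$\|A\|_\Sigma^2=\mathrm{vec}(A)^\top\Sigma^{-1}\mathrm{vec}(A).$$

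Running times count arithmetic operations and symmetric eigendecompositions.

### 2.2 Separable covariance estimation

We need a rough preliminary estimate of the factors. Scale them so that $\det(\Sigma_k)^{1/r_k}$ does not depend on $k$.

**Proposition 1.** *Consider $n'$ independent centered normal tensors with covariance $\Sigma$. For each $\epsilon>0$ there is $C=C(m,\epsilon)$ with the following properties.*

*(a) If $n'D\ge Cr_{\max}^2$, then with probability at least $1-\epsilon$ the maximum likelihood estimator exists, and its factors satisfy $\Sigma_k/2\preceq\tilde\Sigma_k\preceq2\Sigma_k$ for all $k$.*

*(b) If $n'D\ge Cr_{\max}^3$, the same bound holds for the output of the flip-flop algorithm, which stops after a number of iterations polynomial in $r_{\max}$ and the logarithm of the condition number of $\Sigma$.*

Part (a) follows from Corollary 1 of He and Cheng (2026). Part (b) is due to Franks et al. (2026; Theorems 2.4 and 2.9 of their preprint). For cubic images of order at least three, a bounded $n'$ meets both conditions.

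## 3 Models

### 3.1 Tensor envelope model

Let $Y_i=BX_i+\varepsilon_i$, $i=1,\dots,n$, with fixed scalars $X_i$ and independent errors $\mathrm{vec}(\varepsilon_i)\sim N(0,\Sigma)$. The generalized sparsity principle of Li and Zhang (2017, Propositions 1 and 2) amounts to

$$
B=[\![\Theta;\Gamma_1,\dots,\Gamma_m]\!],\qquad \Sigma_k=\Gamma_k\Omega_k\Gamma_k^\top+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^\top ,
$$

where $(\Gamma_k,\Gamma_{0k})$ is orthogonal. We take $\Gamma_k$ to have the smallest possible number $u_k$ of columns, and $\Omega_k$ to be diagonal. The eigenvalues of $\Omega_k$ are *material*, and those of $\Omega_{0k}$ are *immaterial*.

An orthogonal transformation across subjects turns the data into

$$
Z=M+E_0,\qquad E_1,\dots,E_{n-1},\qquad M=\Big(\sum_iX_i^2\Big)^{1/2}B,
$$

where the $E_i$ are independent copies of the error. We call $E_1,\dots,E_{n-1}$ the residuals. With several predictors one obtains several tensors like $Z$, and the estimator below applies to each. The signal-to-noise ratio is $\lambda=\|M\|_\Sigma$, and the goal is an error $\|\hat M-M\|_\Sigma$ that is a small fraction of $\lambda$.

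A *direction* $v=(k,a)$ labels the $a$th column $\gamma_v$ of $\Gamma_k$, with eigenvalue $\omega_v$. Whenever $v$ and $k$ appear together, $k$ is the mode of $v$. Let $V$ be the set of directions. A *cell* $e$ consists of one direction from each mode. Then

$$
M=\sum_e\theta_e\mathop{\circ}_{v\in e}\big(\omega_v^{1/2}\gamma_v\big),\qquad\sum_e\theta_e^2=\lambda^2 .
$$

We call $\theta$ the standardized core, and call $e$ *active* if $\theta_e\ne0$. The data contain $N_k=nD/r_k$ fibers along mode $k$.

The results that depend on the pattern of active cells use two conditions. Both are automatic when all $u_k=1$.

**(C1)** Distinct directions of mode $k$ satisfy $|\log(\omega_v/\omega_{v'})|\ge c_0(r_k/N_k)^{1/2}$.

**(C2)** Every active cell satisfies $|\theta_e|\ge b\lambda$.

Condition (C2) holds for any core of fixed shape. Under (C1), minimality of $u_k$ implies that every direction lies in an active cell. Nothing is assumed about $\Omega_{0k}$.

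### 3.2 Effective multiplicity

**Definition 1.** Let $\sigma_1,\dots,\sigma_{r_k}$ be all the eigenvalues of $\Sigma_k$. The *effective multiplicity* $d_v(N)$ is the root $d\in[1,r_k]$ of

$$
\sum_{i=1}^{r_k}\frac1{d+N\log^2(\sigma_i/\omega_v)}=1 .
$$

The *cluster size* $j_v(N)$ is the largest $j$ such that at least $j$ eigenvalues satisfy $\log^2(\sigma_i/\omega_v)\le j/N$.

Both are unaffected by rescaling $\Sigma_k$. As $N$ grows, both decrease from $r_k$ to the ordinary multiplicity of $\omega_v$. Call two matrices of the same size *adjacent* if, for every $x$, their numbers of eigenvalues below $x$ differ by at most one.

**Proposition 2.** *(a) $\tfrac12j_v(2N)\le d_v(N)\le2j_v\big(N/(2+2\log r_k)\big)$.*

*(b) If two adjacent matrices share the eigenvalue $\omega_v$, their effective multiplicities satisfy $d_v'(N)\le4d_v(N/4)$.*

### 3.3 Leap of the core

A direction that has been learned can be contracted out of every cell containing it. This lowers the order of the remaining problem.

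**Definition 2.** For weights $d_v\ge1$, the *leap* is

$$
\Lambda(d)=\min_{e_1,e_2,\dots}\ \max_t\prod_{v\in e_t\setminus(e_1\cup\dots\cup e_{t-1})}d_v^{1/2},
$$

where the minimum is over sequences of active cells that cover $V$.

This is a weighted form of the leap complexity that Abbe et al. (2023) introduced for learning with neural networks. It has a dual description by the worst set at which learning can stall.

**Proposition 3.** $\displaystyle\Lambda(d)=\max_{K\subsetneq V}\ \min_{e\text{ active},\ e\not\subseteq K}\ \prod_{v\in e\setminus K}d_v^{1/2}$.

## 4 Estimation

### 4.1 Scan estimator

The only input is a working dimension $u\ge\max_ku_k$. Put $s=m\cdot u$.

**Algorithm 1.**

1. Combine $Z$ and $2s$ residuals by an orthogonal matrix with a constant first column, and rescale. This gives independent tensors $Z^{(1)},\dots,Z^{(2s+1)}$ with mean $M$ and covariance $(2s+1)\Sigma$. Split the other residuals into two halves.

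2. Compute $\tilde\Sigma_k$ from the first half as in Proposition 1. From the second half compute $S_k=\sum_iE_{i(k)}\tilde\Sigma_{-k}^{-1}E_{i(k)}^\top$, and order its eigenvectors by eigenvalue. Put $\tilde Z^{(t)}=[\![Z^{(t)};S_1^{-1/2},\dots,S_m^{-1/2}]\!]$.

3. A *plan* lists $s$ cells $e_1,\dots,e_s$ of labels $v=(k,a)$, $a\le u$. It also assigns to each label a subspace $F_v$ spanned by at most $u$ runs of consecutive eigenvectors of $S_k$. For every plan and for $t=1,\dots,s$:
   - Project $\tilde Z^{(2t-1)}$ and $\tilde Z^{(2t)}$ on $\bigotimes_{v\in e_t}F_v$, obtaining $A'$ and $A''$.
   - Replace each $F_v$, $v\in e_t$, by the span of the $\min(u,\dim F_v)$ leading eigenvectors, within $F_v$, of the symmetric part of $A'_{(k)}A''^\top_{(k)}$.

4. For every plan, let $H_k$ be the sum of the final $F_v$ over the listed labels of mode $k$. Let $\Pi$ be the projection on $\bigotimes_kH_k$.

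5. Choose the projection $\hat\Pi$ that maximizes $\|\Pi\tilde Z^{(2s+1)}\|$. Return $\hat M=[\![\hat\Pi\tilde Z^{(2s+1)};S_1^{1/2},\dots,S_m^{1/2}]\!]$.

Step 3 is the usual unfolding method, with two independent copies to remove its bias. There are $O(D^{2u^2})$ plans. For fixed $m$ and $u$, the algorithm therefore runs in polynomial time whenever Proposition 1(b) applies.

The *exhaustive version* changes only the update in Step 3. It chooses subspaces of the $F_v$, each of dimension at most $u$, that maximize the norm of the projection of $A'$ on their product. It is not claimed to be efficient.

### 4.2 Comparison with the one-step estimator

The one-step estimator of Li and Zhang finds $\Gamma_k$ from the residuals and a whitened Gram matrix of $Z_{(k)}$. This reduction loses much of the signal, even if the whitening is exact.

**Proposition 4.** *Let all $u_k=1$, fix $\Sigma$, and let $\hat\gamma$ be any function of the residuals and $Z_{(k)}\Sigma_{-k}^{-1}Z_{(k)}^\top$. Suppose $\lambda^2\le(D/r_k)^{1/2}/4$. Of any two orthogonal eigenvectors of $\Sigma_k$, there is one that, when it is the material direction, makes an angle of at least $\pi/4$ with $\hat\gamma$ with probability at least $1/3$.*

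Algorithm 1 avoids this loss by restricting all modes before forming a Gram matrix.

## 5 Thresholds

### 5.1 Localization of eigenvectors

**Theorem 1.** *Let $\gamma$ be a unit eigenvector of an $r\times r$ positive definite matrix $\Sigma$, with eigenvalue $\omega$ and effective multiplicity $d(\cdot)$. Let $S=\Sigma^{1/2}GTG^\top\Sigma^{1/2}$, where $G$ has independent standard normal entries, $T\succ0$, $\mathrm{tr}\,T=1$ and $\|T\|_{\rm op}\le1/N$.*

*There is an absolute constant $C$ such that, if $L\ge C$ and $N\ge L^2r$, then for some nonrandom interval $J\subseteq\{x:|x/\omega-1|\le6(Lr/N)^{1/2}\}$ the spectral projection $\Pi_J$ of $S$ satisfies*

$$
\mathbb E\|\gamma-\Pi_J\gamma\|^2\le CL^{-1/2},\qquad\mathbb E\,\mathrm{rank}\,\Pi_J\le C\,d(N/L).
$$

The interval need not contain $\omega$. Other eigenvalues can shift it by far more than its length, and the algorithm finds it by scanning.

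### 5.2 Upper bounds

**Theorem 2.** *Fix $m$, $u$, $b$ and $\epsilon\in(0,1)$. There is $C$ such that the following holds when $n\ge C$ and $nD\ge Cr_{\max}^2$. Put $d_v=d_v(N_k/C)$. Then $\|\hat M-M\|_\Sigma\le\epsilon\lambda$ with probability at least $1-\epsilon$, provided*

$$
\lambda^2\ge C\Big(\max_vd_v+\Delta+\log D\Big),
$$

*where:*

*(a) for Algorithm 1, under (C1) with $c_0=C$ and (C2), $\Delta=\Lambda(d)$;*

*(b) for Algorithm 1, without (C1) or (C2), $\Delta=\prod_k\max_ad_{(k,a)}^{1/2}$;*

*(c) for the exhaustive version, without (C1) or (C2), $\Delta=0$.*

*If $M$ has multilinear ranks at most $u$ but no envelope structure, (b) and (c) hold with $d_v$ replaced by $r_k$.*

By the last statement, the estimator keeps the tensor PCA guarantee when the envelope assumption fails.

### 5.3 Lower bounds

Fix any parameter of the model, with covariance $\Sigma^0$, that satisfies (C1) with $c_0=1$ and (C2). Let $\mathcal P$ consist of all parameters that have the same material eigenvalues and standardized core, and have each $\Sigma_k$ adjacent to $\Sigma_k^0$. By Proposition 2(b), Theorem 2 applies across $\mathcal P$ with the $d_v$ computed from $\Sigma^0$.

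Let $\mathcal F_\ell$ be the class of statistics that are polynomials of degree at most $\ell$ in $Z$, with coefficients that are *arbitrary* functions of the residuals.

**Theorem 3.** *Let $nD\ge r_{\max}^2$. There are $\kappa_0$ and $C$, depending only on $m$ and $u$, such that the following holds for $\kappa\le\kappa_0$. Let $j_v=j_v(N_k/\kappa^2)$ be computed from $\Sigma^0$.*

*(a) If $\lambda^2\le\kappa\max_vj_v$, every estimator has $\|\hat M-M\|_\Sigma\ge b\lambda/4$ with probability at least $1/3$ at some point of $\mathcal P$.*

*(b) There are a tensor $M^*$ and a prior on $\mathcal P$, supported where $\|M-M^*\|_\Sigma\ge b\lambda$, with the following property. Let $P$ be the marginal law of the data, and let $Q$ be their law at $(M^*,\Sigma^0)$. If $\ell\ge1$ and $\lambda^2\le\kappa\,\ell^{1-m/2}\Lambda(j)$, then*

$$
(\mathbb E_Pf-\mathbb E_Qf)^2\le C\kappa\,\mathrm{var}_Q(f)\qquad\text{for all }f\in\mathcal F_\ell\cap L^2(Q).
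$$

An estimator with error below $b\lambda/4$ would separate $P$ from $Q$ when $b\lambda$ is large. To see this, take an independent copy $Z'$ of $Z$, which amounts to replacing $(n,\lambda)$ by $(n+1,\sqrt2\lambda)$. Consider the component of $Z'-M^*$ along $\hat M-M^*$, in the inner product of $\|\cdot\|_{\Sigma^0}$. It is standard normal under $Q$. Under $P$, given an accurate $\hat M$, it has mean at least $b\lambda/3$ and variance at most 2.

Failure at degree $\ell=\log^2D$ is the customary evidence against polynomial time (Hopkins, 2018; Kunisky et al., 2019), although that principle has counterexamples in other settings (Holmgren and Wein, 2021).

By Proposition 2(a), Theorems 2 and 3 match up to logarithmic factors in $\lambda^2$ and $N_k$. The additive $\log D$ is needed when the material eigenvalues are unknown. Even for known $\Sigma$, there are $D$ orthogonal rank-one eigentensors, and Fano's inequality requires $\lambda^2\gtrsim\log D$ to choose among them.

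### 5.4 Typical spectra

**Theorem 4.** *Fix arbitrary immaterial eigenvalues, and let each $\log\omega_v$ be random with density at most $A$. With probability at least $1-\epsilon$, the multiplicities in Theorem 2 satisfy*

$$
d_v\le C'\Big(1+\frac{A^2r_k^3}{nD}\Big)\qquad\text{for all }v,
$$

*where $C'$ depends only on the constants fixed there. On this event, if $n\ge C$ and $nD\ge Cr_{\max}^3$, Algorithm 1 achieves the conclusion of Theorem 2 in polynomial time, for every core, once $\lambda^2\ge C''\log D$. The constant $C''$ depends also on $A$.*

For cubic images and bounded $n$, the condition $nD\gtrsim r^3$ holds exactly when $m\ge3$. These are also the orders at which tensor PCA has a computational gap.

## 6 Examples

In these examples all sides equal $r$, $m\ge3$, and $n$ is a large constant.

### 6.1 Isotropic immaterial variation

Let $u_k=1$, $\omega_v=1$ and $\Omega_{0k}=\sigma I$. Then $d_v(N)\le2$ if $N\log^2\sigma\ge2r$, and $j_v(N)=r$ if $N\log^2\sigma\le r$. The computational threshold thus falls from $r^{m/2}$ to at most $\log r$ as $|\log\sigma|$ passes the order $r^{1-m/2}$. The immaterial variation need not dominate the material variation. A vanishing relative difference, in either direction, is enough.

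### 6.2 Evenly spread spectra

Let $u_k=1$, and let the log eigenvalues be equally spaced on an interval of length $w=r^{-a}$. Counting gives a lower bound for $j_v$, and comparison with an integral gives an upper bound for $d_v$. Both are of order $\min\{r,\,1+r^2/(Nw^2)\}$. The thresholds for $\lambda^2$, up to logarithmic factors, are as follows.

| Range of $a$ | Statistical | Computational |
|---|---|---|
| $a\le(m-3)/2$ | $1$ | $1$ |
| $(m-3)/2<a<(m-2)/2$ | $r^{2a+3-m}$ | $r^{m(2a+3-m)/2}$ |
| $a\ge(m-2)/2$ | $r$ | $r^{m/2}$ |

For three-way images the middle row reads $w^{-2}$ and $w^{-3}$, whatever the size of the image.

### 6.3 Effect of the core

Let $m=3$ and $u_k=2$. Suppose five material eigenvalues have multiplicity of order $r$ and the sixth is isolated. If all eight cells are active, one can start from a cell containing the isolated direction and then add one direction at a time. This gives $\Lambda\asymp r$, and there is no gap. If only two disjoint cells are active, then $\Lambda\asymp r^{3/2}$. The covariance, the envelope and the statistical threshold are the same in the two cases.

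## 7 Discussion

The link between mean and covariance in the envelope model does more than reduce asymptotic variance. It replaces the side lengths of the image by effective multiplicities in both the statistical and the computational threshold. For images of order three or more, these multiplicities are typically bounded.

Several limitations remain. The errors are normal and exactly separable, and $m$ and $u$ are fixed. The scan is designed for proof and would need pruning in practice. For spectra with many scales, the upper and lower bounds can differ by a logarithmic factor in $N_k$. When (C1) or (C2) fails, Theorem 2(b) still applies, but we do not identify the threshold of each individual core.

## Supplementary Materials

### S1 Proofs of Propositions 2–4

*Proposition 2.* Write $\Psi(x,N)=\sum_i\{x+N\log^2(\sigma_i/\omega_v)\}^{-1}$, which decreases in $x$.

If $j=j_v(2N)$, then $j$ terms of $\Psi(j/2,N)$ are at least $1/j$, so $d_v(N)\ge j/2$. Next let $N'=N/(2+2\log r_k)$ and $j=j_v(N')$. For $i>j$, the $i$th smallest squared logarithm exceeds $i/N'$. Hence $\Psi(2j,N)\le\frac12+(N'/N)\sum_{i\le r_k}1/i\le1$, which proves (a).

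For (b), the summand of $\Psi(x,N)$ has total variation $2/x$ as a function of $\sigma_i$. Passing to an adjacent matrix therefore changes $\Psi$ by at most $2/x$. At $x=4d_v(N/4)$ the original sum is $1/4$, and $2/x\le1/2$. ∎

*Proposition 3.* Fix $K\subsetneq V$ and a covering sequence. Its first cell $e$ not contained in $K$ has all of $e\setminus K$ among its new directions. This gives "$\ge$". Conversely, let $K$ be the set covered so far and add a minimizing cell. Repeating this until $V$ is covered gives "$\le$". ∎

*Proposition 4.* Put $q=D/r_k$. After whitening, $Z_{(k)}=\lambda\gamma w^\top+G$, with $w$ a unit vector in $\mathbb R^q$ and $G$ standard normal. The law of the Gram matrix does not depend on $w$, so take $w$ uniform on the sphere. The chi-square divergence from the case $\lambda=0$ is then at most

$$\mathbb E\exp(\lambda^2w^\top w')-1\le e^{\lambda^4/(2q)}-1\le e^{1/32}-1 ,$$

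where $w'$ is an independent copy of $w$. The laws for the two eigenvectors are thus within $1/3$ in total variation. The residuals are independent of $Z$ and have the same law in both cases. The two events that the angle is below $\pi/4$ are disjoint, so one has probability at most $2/3$ under its own parameter. ∎

### S2 Proof of Theorem 1

The leave-one-out identities are standard (Bai and Silverstein, 2010). We apply them along a curve in the upper half plane that follows the shifted position of the eigenvalue. In this proof $C$ denotes absolute constants and $L$ is large.

Take $\omega=1$, $\Sigma=\mathrm{diag}(\sigma_i)$, $\sigma_1=1$, and $\gamma$ the first coordinate vector. Let $X=\Sigma^{1/2}GT^{1/2}$, with rows $x_i^\top$, and let $\hat\sigma_1,\dots,\hat\sigma_r$ be the eigenvalues of $S=XX^\top$. For $z$ with $\eta=\mathrm{Im}\,z>0$, put

$$
R=(z-X^\top X)^{-1},\qquad R_i=(z-X^\top X+x_ix_i^\top)^{-1},\qquad\varphi_i=x_i^\top R_ix_i/\sigma_i,
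$$

$$
\varphi(z)=\mathbb E\,\mathrm{tr}(TR),\qquad\psi(z)=\varphi(z)-\frac1z,\qquad q(z)=\frac1N\,\mathbb E\sum_{l=1}^r\Big(\frac1{|z-\hat\sigma_l|^2}+\frac1{|z|^2}\Big).
$$

The nonzero eigenvalues of $R-I/z$ are $(z-\hat\sigma_l)^{-1}-z^{-1}$, and $\|T\|_{\rm op}\le1/N$. Therefore

$$
|\psi'|\le q,\qquad|\mathrm{Im}\,\psi|\le\eta q,\qquad|\psi|\le\frac{2r}{N\eta},\qquad q\le\frac{2r}{N\eta^2}.\tag{1}
$$

The Schur complement formula gives

$$
z\,[(z-S)^{-1}]_{ii}=(1-\sigma_i\varphi_i)^{-1}.\tag{2}
$$

By the Sherman–Morrison formula, $R-R_i$ has rank one. Since $\|R_ix_i\|^2=\sigma_i|\mathrm{Im}\,\varphi_i|/\eta$,

$$
\|R-R_i\|=\chi_i/\eta,\qquad\chi_i=\frac{|\mathrm{Im}\,\varphi_i|}{|\varphi_i-1/\sigma_i|}\le1.\tag{3}
$$

Put $d=d(N/L)$, $t_*=(Ld/N)^{1/2}$ and $t_0=(Lr/N)^{1/2}$. Then $t_*\le t_0\le L^{-1/2}$ and $Nt_*^2\ge L$.

**Step 1: a self-improving bound.** Suppose that

$$
|z-1|\le\tfrac1{10},\qquad q(z)\le\tfrac14,\qquad\varphi(z)=1-\mathrm it\ \text{ with }t\ge t_*.\tag{4}
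$$

Let $f_i=\varphi_i-\varphi$ and $\nu=\max_i\mathbb E|f_i|^2$, which is finite. We show that $\nu\le C/N$ and $q(z)\le C/L$.

By (1), $t=\eta|z|^{-2}-\mathrm{Im}\,\psi$ lies in $[\eta/2,2\eta]$. In particular $N\eta^2\ge L/4$. Let $\rho_i^2=|\varphi-1/\sigma_i|^2=(1-1/\sigma_i)^2+t^2$. Treating $\sigma_i\in[1/2,2]$ and its complement separately, and using Definition 1,

$$
\sum_i\frac{1+1/\sigma_i}{\rho_i^2}\le Cr+C\sum_i\frac1{t_*^2+\log^2\sigma_i}\le\frac{CN}L.\tag{5}
$$

Split $f_i$ into three terms:

$$f_i=\{\varphi_i-\mathrm{tr}(TR_i)\}+\mathrm{tr}\{T(R_i-R)\}+\{\mathrm{tr}(TR)-\varphi\}.$$

Given the other rows, the first is a centered Gaussian quadratic form with second moment $2\|T^{1/2}R_iT^{1/2}\|^2$. By (3),

$$
\|T^{1/2}R_iT^{1/2}\|\le\frac{\|T\|}{|z|}+\frac{\|R-I/z\|}N+\frac1{N\eta}.
$$

Here $\|T\|^2\le1/N$ and $\mathbb E\|R-I/z\|^2\le2Nq$. So the first term has second moment at most $C/N$. The second term is at most $1/(N\eta)\le CN^{-1/2}$ in modulus.

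For the third, note that $\chi_i\le2(t+|f_i|)/\rho_i$. This follows from the triangle inequality if $|f_i|\le\rho_i/2$, and from $\chi_i\le1$ otherwise. The Efron–Stein inequality, (3) and (5) give

$$
\mathrm{var}\{\mathrm{tr}(TR)\}\le\frac{\sum_i\mathbb E\chi_i^2}{(N\eta)^2}\le\frac{C(t^2+\nu)}{LN\eta^2}\le\frac CN+\frac{C\nu}{L^2}.
$$

Altogether $\nu\le C/N+C\nu/L^2$. Hence $\nu\le C/N\le Ct^2/L$.

Let $\beta_i$ be minus the imaginary part of (2). The left side of (2) shows that $0\le\beta_i\le C/\eta$ and $\sum_i\beta_i=\eta\sum_l\hat\sigma_l/|z-\hat\sigma_l|^2$. The right side shows that $\beta_i\le4(t+|f_i|)/(\sigma_i\rho_i^2)$ when $|f_i|\le\rho_i/2$. The opposite event has probability at most $4\nu/\rho_i^2$. Consequently

$$\mathbb E\beta_i\le C\eta(1+1/\sigma_i)/\rho_i^2 .$$

Since $|z-x|^{-2}\le C(1+x|z-x|^{-2})$ for $x\ge0$, inequality (5) yields $q\le Cr/N+C/L\le C/L$.

**Step 2: continuation.** On the closed disk of radius $t_0/4$ about $1/(1-\mathrm it_0)$ we have $\eta\ge t_0/2$. So (1) gives $|\psi|\le4t_0/L$ and $q\le8/L$ there. On its boundary, $|1/z-(1-\mathrm it_0)|\ge t_0/5$. By Rouché's theorem, the disk contains a point $z(t_0)$ with $\varphi=1-\mathrm it_0$.

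Decrease $t$ along the solution of $z'(t)=-\mathrm i/\varphi'(z)$, which preserves $\varphi(z(t))=1-\mathrm it$. While (4) holds, $|\varphi'|\ge|z|^{-2}-q>1/2$, so $|z(t)-1|\le4t_0$. Also $\eta\ge t_*/2$, and $q\le C/L$ by Step 1. The curve thus stays in a compact part of the upper half plane, and the first two inequalities of (4) hold with a fixed margin. By continuity it reaches $t=t_*$.

**Step 3: the interval.** At $z=z(t_*)$, take $J=[\mathrm{Re}\,z-\eta,\mathrm{Re}\,z+\eta]$, which lies in $[1-6t_0,1+6t_0]$. Then

$$\mathbb E\,\mathrm{rank}\,\Pi_J\le2\eta^2Nq\le Cd.$$

By (1), $|z|$ and $\eta/t_*$ are both $1+O(L^{-1/2})$. By (2) and Jensen's inequality,

$$
\mathbb E\,\eta\big|[(z-S)^{-1}]_{11}\big|=\mathbb E\frac\eta{|z|\,|\mathrm it_*-f_1|}\ge\frac\eta{|z|(t_*+\nu^{1/2})}\ge1-CL^{-1/2}.
$$

The function $\eta/|z-x|$ is at most 1 everywhere and at most $2^{-1/2}$ outside $J$. Hence the left side is at most $1-(1-2^{-1/2})\,\mathbb E\|\gamma-\Pi_J\gamma\|^2$. ∎

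### S3 Proof of Theorem 2

**Lemma 1.** *Let $A'$ and $A''$ be independent normal $p_1\times\dots\times p_m$ tensors with mean $A$ and a common Kronecker covariance at most $\sigma^2I$. Suppose $\mathrm{rank}\,A_{(k)}\le u$. Let $\hat P$ project on the $\min(u,p_k)$ leading eigenvectors of the symmetric part $U$ of $A'_{(k)}A''^\top_{(k)}$. Then*

$$
\mathbb E\|(I-\hat P)A_{(k)}\|^2\le4u\Big\{\sigma\|A\|p_k^{1/2}+\sigma^2p_k+\sigma^2\prod_lp_l^{1/2}\Big\}.
$$

*Proof.* Drop the subscript $(k)$. Let $P$ be a projection of the same rank as $\hat P$ with $PA=A$. Since $\mathrm{tr}(\hat PU)\ge\mathrm{tr}(PU)$,

$$
\|(I-\hat P)A\|^2\le\mathrm{tr}\{(P-\hat P)(AA^\top-U)\}\le2u\|U-AA^\top\|_{\rm op}.
$$

Each of the two signal-by-noise terms of $A'A''^\top$ has expected Frobenius norm at most $\sigma\|A\|p_k^{1/2}$. The noise-by-noise term is $\sigma^2K_1G'K_2G''^\top K_1^\top$, with contractions $K_1,K_2$ and standard normal $p_k\times p'$ matrices $G',G''$, where $p'=\prod_{l\ne k}p_l$. The matrix $G'K_2$ has rank at most $p_k$. Conditioning on $G'$ therefore bounds the expected operator norm by $\sigma^2(p_k^{1/2}+p'^{1/2})\cdot2p_k^{1/2}$. ∎

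**Lemma 2.** *Let $\hat\Pi$ maximize $\|\Pi(A+\xi)\|$ over a family of orthogonal projections, and let $\zeta=\sup_\Pi\|\Pi\xi\|$. Then every $\Pi$ in the family satisfies*

$$\|A-\hat\Pi A\|^2\le\|A-\Pi A\|^2+4\zeta\|A\|.$$

*Proof.* We have $\|\hat\Pi A\|\ge\|\Pi A\|-2\zeta$. Apply Pythagoras' theorem. ∎

Fix a small $\delta>0$. Below, $O(\cdot)$ hides constants depending only on $m$ and $u$, while $C_1$ may also depend on $\epsilon$ and $\delta$.

**Step 1: localization.** For large $n$, each half of the residuals has at least $n/4$ members. Condition on the first half, on the event of Proposition 1, which has probability at least $1-\epsilon/4$. The eigenvalues of $\Sigma_{-k}^{1/2}\tilde\Sigma_{-k}^{-1}\Sigma_{-k}^{1/2}$ then lie in $[2^{1-m},2^{m-1}]$.

The estimator is unchanged by rescaling $S_k$. We may therefore take $S_k=\Sigma_k^{1/2}W_k\Sigma_k^{1/2}$, with $W_k=GTG^\top$ as in Theorem 1 and $N=4^{-m}N_k$. Bernstein's inequality on a net of the sphere gives $\mathbb E\|W_k-I\|_{\rm op}=O\{(r_k/N_k)^{1/2}\}$.

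Apply Theorem 1 to each direction with a large $L$, and then Markov's inequality. With probability at least $1-\epsilon/4$, the resulting intervals $J_v$ and projections $\Pi_v$ satisfy, for all $v$,

$$
\max\Big\{\|W_k-I\|_{\rm op},\ \|\gamma_v-\Pi_v\gamma_v\|^2,\ \sup_{x\in J_v}|x/\omega_v-1|\Big\}\le\frac{\delta^2}4,\qquad\mathrm{rank}\,\Pi_v\le C_1d_v .
$$

Condition on the second half, on this event. Put $y_v=\omega_v^{1/2}S_k^{-1/2}\gamma_v$. Then $\|y_v\|^2=\gamma_v^\top W_k^{-1}\gamma_v$ lies between $1/2$ and $(1-\delta^2/4)^{-1}$, while $\|\Pi_vy_v\|^2\ge(1-\delta^2/4)/(1+\delta^2/4)$. Thus

$$
\|y_v-\Pi_vy_v\|\le\delta.\tag{6}
$$

The tensors $\tilde Z^{(t)}$ are independent, with Kronecker covariance of operator norm $O(1)$. Their mean is $\tilde M=\sum_e\theta_e\mathop\circ_{v\in e}y_v$, which has norm $O(\lambda)$ and multilinear ranks at most $u$.

**Step 2: one good plan.** For (a), start with $F_v=\mathrm{range}\,\Pi_v$. List an optimal sequence from Definition 2, without cells that add no direction, and pad it with repetitions.

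At each step, the new directions have $\dim F_v\le C_1d_v$ and the others have $\dim F_v\le u$. Apply Lemma 1 given the earlier steps, followed by Markov's inequality and the assumed bound on $\lambda^2$. With probability at least $1-\epsilon/4$, every update satisfies

$$
\|(I-\hat P)A_{(k)}\|\le\delta\lambda,\tag{7}
$$

where $A$ is the projection of $\tilde M$ used at that step.

Let $\delta_t\ge\delta$ bound the distance from $y_v$ to $F_v$, for all $v$, after step $t$. By (6) we can take $\delta_0=\delta$. By (C1), the intervals $J_v$ of one mode are disjoint. Since $F_v$ always lies in the range of $\Pi_v$, (6) shows that the projection of $y_{v'}$ on $F_v$ has norm at most $\delta$ for any other direction $v'$ of that mode. Therefore, at step $t$,

$$
\Big\|A-\theta_{e_t}\mathop\circ_{v\in e_t}y_v\Big\|=O(\delta_{t-1}\lambda).
$$

With (7) and (C2), this allows $\delta_t=O(\delta_{t-1}/b)$. There are $s$ steps, and they cover $V$. The final projection of this plan thus satisfies

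$$
\|\tilde M-\Pi\tilde M\|=O(b^{-s}\delta\lambda).\tag{8}
$$

For (b), give the label $(k,1)$ the sum of the ranges of the $\Pi_v$ of mode $k$, and list the cell of these labels $s$ times. Only the first step changes anything. By (6), $\|\tilde M-A\|=O(\delta\lambda)$. Lemma 1 again gives (7), and (8) follows without the factor $b^{-s}$.

For (c), use the same plan and let $\xi=A'-A$. Its projection on any product of subspaces of dimension at most $u$ has norm at most $u^{m/2}\sup\langle\xi,x_1\circ\dots\circ x_m\rangle$, the supremum being over unit vectors. By a net argument this supremum has expectation at most $C_1\max_vd_v^{1/2}$. Some such product contains $A$. Lemma 2 therefore gives $\|A-\Pi A\|\le\delta\lambda$ with probability at least $1-\epsilon/4$, and (8) follows as for (b).

Without envelope structure, use these last two arguments with $F_{(k,1)}=\mathbb R^{r_k}$.

**Step 3: selection.** The $O(D^{2u^2})$ projections have rank at most $u^{2m}$ and are independent of $\xi=\tilde Z^{(2s+1)}-\tilde M$. A Gaussian union bound gives $\zeta^2=\max_\Pi\|\Pi\xi\|^2\le C_1\log D$ with probability at least $1-\epsilon/4$. Since $S_k\preceq2\Sigma_k$, Lemma 2 yields

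$$
\|\hat M-M\|_\Sigma^2\le2^m\big\{\|\tilde M-\Pi\tilde M\|^2+4\zeta\|\tilde M\|+\zeta^2\big\}.
$$

By (8), this is at most $\epsilon^2\lambda^2$ if we first choose $\delta$ small and then $C$ large. ∎

### S4 Proof of Theorem 3

The construction inserts a hidden eigenvector into a spectrum, in the spirit of the quiet planting of Bandeira et al. (2020). Here the same vector also appears in the mean. Constants depend only on $m$ and $u$.

**The construction.** Work in eigenbases of the $\Sigma_k^0$ that contain the reference material directions. For each $v$, choose a *window* of $j_v$ coordinates, including that of $v$, whose eigenvalues satisfy

$$|\log(\sigma_i/\omega_v)|\le\tau_v:=\kappa(j_v/N_k)^{1/2}\le\kappa .$$

By (C1), the windows of one mode occupy disjoint intervals of the spectrum. On the window of $v$, write $\Sigma_k^0=\omega_v(I+H)$, where $H$ is diagonal and $\|H\|_{\rm op}\le2\tau_v$.

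Let $x\in\{\pm j_v^{-1/2}\}^{j_v}$. To *plant* $x$ at $v$, set $\gamma_v=x$ and replace this block by

$$
\omega_v\{I+(I-xx^\top)H(I-xx^\top)\}.
$$

Then $x$ is an eigenvector with eigenvalue $\omega_v$. By Cauchy interlacing, the eigenvalue counting function changes by at most one, and only within the interval of the window. Planting at any set of directions therefore gives a member of $\mathcal P$.

Define $a_v=(I+H)^{-1/2}x/2$ and $c_v=(I+H)^{-1/2}Hx/(4\tau_v)$. Each is a fixed diagonal contraction applied to $x$. After whitening by $\Sigma^0$, the vector $\omega_v^{1/2}\gamma_v$ becomes $2a_v$, and the covariance block becomes $I+A_v$, where

$$
A_v=-8\tau_v(a_vc_v^\top+c_va_v^\top)+4(x^\top Hx)\,a_va_v^\top.\tag{9}
$$

The absolute values of the three coefficients sum to at most $24\tau_v$.

**Part (a).** Plant only at a direction with the largest $j_v$. If $j_v\ge20$, the Varshamov–Gilbert lemma provides at least $e^{j_v/8}$ choices of $x$ at mutual distance at least 1. Their means are at least $(1-\kappa)b\lambda$ apart in $\|\cdot\|_{\Sigma^0}$. Each of their norms $\|\cdot\|_\Sigma$ is within a factor $1+C\kappa$ of this norm.

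The Kullback–Leibler divergence of each law from the law at $(0,\Sigma^0)$ is at most $\lambda^2+N_k\|A_v\|^2\le C\kappa j_v$. Fano's inequality gives the claim. If $j_v<20$, compare the reference parameter with the one in which $\gamma_v$ is negated. Their means are at least $2b\lambda$ apart, and their divergence is at most $2\lambda^2\le40\kappa$.

**Part (b).** Let $K$ attain the maximum in Proposition 3 for the weights $j_v$. Plant independent uniform sign vectors at all $v\notin K$. Let $M^*$ be the part of $M$ that comes from cells contained in $K$. It is nonrandom, and $\|M-M^*\|_\Sigma\ge b\lambda$. Every active cell $e\not\subseteq K$ satisfies

$$
\theta_e^2\le\kappa\,\ell^{1-m/2}\prod_{v\in e\setminus K}j_v^{1/2}.\tag{10}
$$

Center $Z$ at $M^*$ and whiten by $\Sigma^0$, so that $Q$ is standard normal. Given the signs, $Z\sim N(\mu,I+A)$ and the residuals are $N(0,I+A)$. Here $I+A$ is the Kronecker product over the modes of $I+\sum_vA_v$, the sum running over the planted directions of the mode. Primes will denote an independent draw of the signs.

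*Step 1: a generating function.* Let $F(t)=\sum_iF_it^i$, where $F_i$ is the $L^2(Q)$ inner product of the degree-$i$ Hermite components of the likelihood ratios of $N(\mu,I+A)$ and $N(\mu',I+A')$. Multiplying the components of the second ratio by $t^i$ gives the likelihood ratio of $N(t\mu',I+t^2A')$. Completing the square, with $U=(I-t^2AA')^{-1}$, gives

$$
\log F(t)=-\tfrac12\log\det(I-t^2AA')+t\,\mu'^\top U\mu+\tfrac{t^2}2\big(\mu^\top A'U\mu+\mu'^\top UA\mu'\big).\tag{11}
$$

The likelihood ratios of the residuals have inner product $\det(I-AA')^{-(n-1)/2}$. So the projection of $dP/dQ$ on $\mathcal F_\ell\cap L^2(Q)$ has squared norm

$$
\mathcal N=\mathbb E\Big\{\det(I-AA')^{-(n-1)/2}\sum_{i=0}^\ell F_i\Big\}.
$$

By the Cauchy–Schwarz inequality, it suffices to prove $\mathcal N\le1+C\kappa$.

*Step 2: the coefficients of (11).* Let $\rho_v$ be the largest absolute inner product between one of $a_v,c_v$ and one of $a_v',c_v'$. Call such inner products *mixed*. By Hoeffding's inequality, the independent variables $\xi_v=j_v^{1/2}\rho_v$ are sub-Gaussian with an absolute constant.

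Expand $A$ using (9). Each term is a Kronecker product whose factors are identities or rank-one matrices, with at least one of the latter. For small $\kappa$, the absolute coefficients sum to at most $1/2$. Those of the terms involving $v$ sum to at most $C\tau_v$.

Insert this expansion in the three quantities below. Each resulting term factors over the modes into chains of inner products of vectors of norm at most one. Different directions of a mode have disjoint supports, so a chain vanishes unless it involves a single direction. In particular, the two mean vectors must contribute the same cell.

In $\mu'^\top(AA')^i\mu$, the chain of each $v\in e\setminus K$ joins a primed vector to an unprimed one. It contains a mixed inner product, so

$$
|\mu'^\top(AA')^i\mu|\le C4^{-i}\sum_{e\not\subseteq K}\theta_e^2\prod_{v\in e\setminus K}\rho_v.\tag{12}
$$

In $\mu^\top A'(AA')^i\mu$, the first factor $A'$ involves some $v\in e\setminus K$. The chain of $v$ starts and ends with unprimed vectors and passes through primed ones. It contains two mixed inner products, so

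$$
|\mu^\top A'(AA')^i\mu|\le C4^{-i}\sum_{e\not\subseteq K}\theta_e^2\sum_{v\in e\setminus K}\tau_v\rho_v^2.\tag{13}
$$

The same bound holds with the two draws exchanged.

In $\mathrm{tr}\{(AA')^i\}$, $i\ge1$, choose a direction $v$ from the first factor and $v'$ from the second. If they belong to the same mode, then $v=v'$, and its cyclic chain has two mixed inner products. If they belong to modes $k\ne k'$, the traces in both modes are at most one in modulus. Every other mode contributes at most its dimension. Hence

$$
|\mathrm{tr}\{(AA')^i\}|\le C4^{-i}\Big\{\sum_v\frac D{r_k}\tau_v^2\rho_v^2+\sum_{v,v':\,k\ne k'}\frac{D\tau_v\tau_{v'}}{r_kr_{k'}}\Big\}.\tag{14}
$$

Now $N_k\tau_v^2\rho_v^2=\kappa^2\xi_v^2$, and $nD\tau_v\tau_{v'}/(r_kr_{k'})\le\kappa^2$ because $j_v\le r_k$. For $v\in e\setminus K$, inequality (10) gives $\theta_e^2\le\kappa(j_vN_k)^{1/2}$, so $\theta_e^2\tau_v\rho_v^2\le\kappa^2\xi_v^2$. Define

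$$
h_0=C\kappa^2\Big(1+\sum_{v\notin K}\xi_v^2\Big),\qquad h=h_0+C\kappa\,\ell^{1-m/2}\sum_{e\not\subseteq K}\ \prod_{v\in e\setminus K}\xi_v .
$$

By (10) and (12)–(14), the determinant factor in $\mathcal N$ is at most $e^{h_0}$, and the absolute Taylor coefficients of $\log F$ sum to at most $h$.

*Step 3: truncation.* Since $\log F(0)=0$, only its first $\ell$ powers contribute to $F_1,\dots,F_\ell$. Thus $\sum_{i=1}^\ell|F_i|\le\sum_{p=1}^\ell h^p/p!$.

Sub-Gaussianity gives $\mathbb Ee^{2h_0}\le1+C\kappa^2$ for small $\kappa$. For $p\le\ell$ it also gives

$$(\mathbb Eh^{2p})^{1/(2p)}\le C\kappa^2p+C\kappa\,\ell^{1-m/2}p^{m/2}\le C\kappa p .$$

By the Cauchy–Schwarz inequality and $p!\ge(p/e)^p$,

$$
\mathcal N\le(\mathbb Ee^{2h_0})^{1/2}\Big\{1+\sum_{p=1}^\ell\frac{(C\kappa p)^p}{p!}\Big\}\le1+C\kappa .\qquad∎
$$

### S5 Proof of Theorem 4

Let $N=N_k/C$ and $x\ge2u$. The material eigenvalues contribute at most $1/2$ to the sum $\Psi(x,N)$ of Section S1. Each immaterial eigenvalue contributes, in expectation, at most

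$$A\int_{\mathbb R}\frac{dy}{x+Ny^2}=\frac{\pi A}{(xN)^{1/2}} .$$

Since $d_v(N)>x$ exactly when $\Psi(x,N)>1$, Markov's inequality gives

$$
\Pr\{d_v(N)>x\}\le\frac{2\pi Ar_k}{(xN)^{1/2}}.
$$

A union bound over the at most $m\cdot u$ directions, with $r_k^2/N_k=r_k^3/(nD)$, proves the first statement. If $nD\ge Cr_{\max}^3$, all the $d_v$ are then bounded by a constant. Theorem 2(b) and Proposition 1(b) give the second statement. ∎
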